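\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,enumerate,natbib,mathpazo}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill $\square$\par\vspace{5pt}}
\newcommand{\property}[2]{\par\vspace{5pt}\noindent\textbf{#1:} #2\par\vspace{5pt}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Pareto-undominated strategy-proof rules and non-bossiness under multidimensional single-peaked preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several divisible commodities must be fully divided among agents with multidimensional single-peaked preferences. For rules that are strategy-proof and own-peak-only, we prove that: (i) a same-sided rule is not Pareto-dominated by any other strategy-proof rule, own-peak-only or not; (ii) the multidimensional uniform rule Pareto-dominates every rule that satisfies equal treatment and non-bossiness; and (iii) it is the only Pareto-undominated rule with these two properties. The results hold for any numbers of agents and commodities. Result (iii) shows that replacement monotonicity can be weakened to non-bossiness in the characterization of Bonifacio (2025), a question left open there. With at most three agents, (ii) and (iii) hold without non-bossiness. With four or more agents, (ii) fails without it, and whether (iii) does remains open.

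\vspace{5pt}
\noindent\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D78
\end{abstract}

\section{Introduction}

A bundle of divisible commodities has to be shared, with nothing left over, by agents whose preferences are multidimensional single-peaked. Each agent has an ideal bundle, her ``peak'', and is better off when her consumption moves towards it commodity by commodity. We look for rules that are ``strategy-proof'', so that lying never pays, and that satisfy ``equal treatment'', so that agents with the same preference are equally well off.

With one commodity these requirements are compatible with efficiency, and the three together single out the uniform rule \citep{Sprumont91,Ching94}. With several commodities, efficiency and strategy-proofness already force dictatorship between two agents \citep{Amoros02}. The ``multidimensional uniform rule'', which applies the uniform rule to each commodity, has therefore been characterized by weaker requirements. \cite{Amoros02} uses ``same-sidedness'', that is, efficiency commodity by commodity, in the two-agent case. For any number of agents, \cite{Morimoto13} use ``unanimity'' together with ``non-bossiness'', by which an agent cannot change the bundles of others without changing her own.

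A different approach, due to \cite{Anno13}, asks that no strategy-proof rule Pareto-improve on the given one. They show that with two agents every strategy-proof and same-sided rule passes this test, and they use the test to characterize the multidimensional uniform rule in that case. \cite{Bonifacio25} extends the characterization to any number of agents under two restrictions. First, a rule is compared only with ``own-peak-only'' rules, under which an agent's bundle depends on her preference only through its peak. Second, the rule must be ``multidimensional replacement monotonic'': when an agent changes her report, in each commodity all the other agents move in the direction opposite to hers. He asks whether this last property can be dispensed with or, failing that, weakened to non-bossiness.

We remove the first restriction and weaken the second to non-bossiness. Our main result (Theorem \ref{thm:char}) says that, among the strategy-proof and own-peak-only rules that satisfy equal treatment and non-bossiness, the multidimensional uniform rule is the only undominated one. This is true whether the competitors are the own-peak-only strategy-proof rules or all strategy-proof rules. With at most three agents, non-bossiness is not needed either.

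Two theorems lead to this result. Theorem \ref{thm:undom} shows that a strategy-proof, own-peak-only and same-sided rule is dominated by no other strategy-proof rule. Hence, asking agents how they trade off one commodity against another cannot produce a strategy-proof Pareto improvement on the multidimensional uniform rule. \cite{AnnoKurino16} obtain a result in the same spirit for separately operated markets of indivisible objects. Theorem \ref{thm:dom} shows that the multidimensional uniform rule dominates \emph{every} strategy-proof, own-peak-only and non-bossy rule that satisfies equal treatment. No efficiency requirement is imposed there. Its closest antecedent is due to \cite{Sakai08}: with one commodity, the uniform rule is the greatest element among envy-free and peaks-only rules. The recent characterization of \cite{Chen26} concerns a different extension of the model, with efficient rules and one commodity subject to joint constraints.

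For four or more agents, we show that Theorem \ref{thm:dom} is false without non-bossiness. We do not settle whether the characterization itself needs non-bossiness in that case.

Section \ref{sec:model} contains the model and two preliminary lemmata. Section \ref{sec:undom} gives the sufficient condition for a rule to be undominated, and Section \ref{sec:seq} applies it to sequential rules. Section \ref{sec:unif} is devoted to the multidimensional uniform rule, and Section \ref{sec:final} concludes. The longer proofs are in Appendix \ref{app}.

\section{Model, properties and preliminary results}\label{sec:model}

We work in the model of \cite{Bonifacio25}. There is a set $N\equiv\{1,\dots,n\}$ of agents, with $n\ge 2$, and a set $L\equiv\{1,\dots,l\}$ of commodities, with $l\ge1$. The social endowment $\Omega\in\mathbb{R}^l_{++}$ is fixed (commodities in zero supply can be ignored). Let $X\equiv\prod_{\ell\in L}[0,\Omega^\ell]$, and let $e\equiv\Omega/n$ be the equal share. Given $x,y,z\in X$, we say that $y$ is \emph{between} $x$ and $z$ if $\min\{x^\ell,z^\ell\}\le y^\ell\le\max\{x^\ell,z^\ell\}$ for each $\ell\in L$.

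A preference $R_i$ is a complete, transitive, continuous and strictly convex relation on $X$, with strict part $P_i$ and indifference part $I_i$.

\begin{definition}
A preference $R_i$ is \textbf{multidimensional single-peaked} if there is $p(R_i)\in X$, its peak, such that $x\,P_i\,y$ whenever $x\neq y$ and $x$ is between $p(R_i)$ and $y$.
\end{definition}

Let $\mathcal{R}$ be the set of all such preferences. A \emph{rule} is a function $\varphi:\mathcal{R}^n\to X^n$ such that $\sum_{i\in N}\varphi_i(R)=\Omega$ for each $R\in\mathcal{R}^n$. The following properties are to hold for all $R\in\mathcal{R}^n$, $i,j\in N$, $R_i'\in\mathcal{R}$ and $\ell\in L$. The first two concern incentives and information.

\property{Strategy-proofness}{$\varphi_i(R)\ R_i\ \varphi_i(R_i',R_{-i})$.}

\property{Own-peak-onliness}{If $p(R_i')=p(R_i)$, then $\varphi_i(R_i',R_{-i})=\varphi_i(R)$.}

\noindent We write $\Phi^\star$ for the class of rules with both properties. A rule is \emph{peaks-only} if the whole allocation depends only on the profile of peaks. The next two properties concern fairness, and the second implies the first.

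\property{Equal treatment}{If $R_i=R_j$, then $\varphi_i(R)\ I_i\ \varphi_j(R)$.}

\property{Envy-freeness}{$\varphi_i(R)\ R_i\ \varphi_j(R)$.}

\noindent We also use two weak forms of efficiency.

\property{Same-sidedness}{If $\sum_{h\in N}p^\ell(R_h)\ge\Omega^\ell$, then $\varphi_i^\ell(R)\le p^\ell(R_i)$. If $\sum_{h\in N}p^\ell(R_h)\le\Omega^\ell$, then $\varphi_i^\ell(R)\ge p^\ell(R_i)$.}

\property{Unanimity}{If $\sum_{h\in N}p(R_h)=\Omega$, then $\varphi_i(R)=p(R_i)$.}

\noindent The last two properties limit the influence of one agent on the others. The second is due to \cite{Satterthwaite81}.

\property{Multidimensional replacement monotonicity}{If $\varphi_i^\ell(R)\le\varphi_i^\ell(R_i',R_{-i})$ and $j\ne i$, then $\varphi_j^\ell(R)\ge\varphi_j^\ell(R_i',R_{-i})$.}

\property{Non-bossiness}{If $\varphi_i(R_i',R_{-i})=\varphi_i(R)$, then $\varphi(R_i',R_{-i})=\varphi(R)$.}

\noindent The former implies the latter, and both hold automatically when $n=2$.

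Under a rule in $\Phi^\star$, each agent chooses from a box determined by the others. This is essentially Lemma 8 in \cite{Anno13}; see also Lemma 6 in \cite{Bonifacio25}. Below, $\med$ denotes the median of three numbers.

\begin{lemma}\label{lem:box}
A rule $\varphi$ belongs to $\Phi^\star$ if and only if, for each $i\in N$ and each $\ell\in L$, there are functions $a_i^\ell,b_i^\ell:\mathcal{R}^{n-1}\to[0,\Omega^\ell]$ with $a_i^\ell\le b_i^\ell$ such that, for each $R\in\mathcal{R}^n$,
\begin{equation}\label{eq:med}
\varphi_i^\ell(R)=\med\{a_i^\ell(R_{-i}),\,p^\ell(R_i),\,b_i^\ell(R_{-i})\}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:prev}. \end{proof}

We call $a_i^\ell$ the \emph{floor} and $b_i^\ell$ the \emph{ceiling} of agent $i$ in commodity $\ell$. The next lemma identifies profiles at which \emph{equal treatment} forces equal division of a commodity.

\begin{lemma}\label{lem:oneside}
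Let $\varphi\in\Phi^\star$ satisfy \emph{equal treatment}, and let $R\in\mathcal{R}^n$ and $\ell\in L$. If $p^\ell(R_i)\ge e^\ell$ for each $i\in N$, or $p^\ell(R_i)\le e^\ell$ for each $i\in N$, then $\varphi_i^\ell(R)=e^\ell$ for each $i\in N$.
\end{lemma}
\begin{proof} See Appendix \ref{app:oneside}. \end{proof}

\section{Pareto-undominated strategy-proof rules}\label{sec:undom}

A rule $\psi$ \emph{dominates} a rule $\varphi$, written $\psi\succcurlyeq\varphi$, if $\psi_i(R)\ R_i\ \varphi_i(R)$ for each $R\in\mathcal{R}^n$ and each $i\in N$. The first definition below is that of \cite{Bonifacio25}. The second admits every \emph{strategy-proof} rule as a competitor, as in \cite{Anno13}.

\begin{definition}
A rule $\varphi\in\Phi^\star$ is \textbf{Pareto-undominated strategy-proof} if $\psi\in\Phi^\star$ and $\psi\succcurlyeq\varphi$ imply $\varphi\succcurlyeq\psi$.
\end{definition}

\begin{definition}
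A \emph{strategy-proof} rule $\varphi$ is \textbf{fully Pareto-undominated strategy-proof} if the only \emph{strategy-proof} rule $\psi$ such that $\psi\succcurlyeq\varphi$ is $\varphi$ itself.
\end{definition}

For rules in $\Phi^\star$, the second property implies the first. A competitor outside $\Phi^\star$ need not offer boxes; it may, for instance, let an agent exchange one commodity for another. Even so, it cannot improve on a \emph{same-sided} rule in $\Phi^\star$.

\begin{theorem}\label{thm:undom}
Every \emph{strategy-proof}, \emph{own-peak-only} and \emph{same-sided} rule is \emph{fully Pareto-undominated strategy-proof}.
\end{theorem}
\begin{proof} See Appendix \ref{app:undom}. \end{proof}

Lemma 1 in \cite{Morimoto13} states that \emph{strategy-proofness}, \emph{unanimity} and \emph{non-bossiness} imply \emph{same-sidedness}. This gives the following consequence.

\begin{corollary}\label{cor:unan}
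Every \emph{unanimous} and \emph{non-bossy} rule in $\Phi^\star$ is \emph{fully Pareto-undominated strategy-proof}.
\end{corollary}

\begin{remark}\em (A comparison with Theorem 1 in \citealp{Bonifacio25}) That theorem concerns \emph{strategy-proof}, \emph{unanimous} and \emph{multidimensional replacement monotonic} rules. It states that they belong to $\Phi^\star$ and that no other rule in $\Phi^\star$ dominates them. Corollary \ref{cor:unan} covers these rules and extends the conclusion to all \emph{strategy-proof} competitors. Theorem \ref{thm:undom} covers bossy rules as well.
\end{remark}

\section{Multidimensional sequential rules}\label{sec:seq}

The one-commodity sequential rules of \cite{Barbera97} are \emph{strategy-proof}, \emph{same-sided} and \emph{peaks-only}. A \emph{multidimensional sequential rule} \citep{Bonifacio25} divides each commodity $\ell$ by applying one of them to $(p^\ell(R_i))_{i\in N}$. Such a rule is \emph{same-sided}. Each of its coordinates has the form \eqref{eq:med}, so it belongs to $\Phi^\star$ by Lemma \ref{lem:box}. Theorem \ref{thm:undom} then strengthens Theorem 2 in \cite{Bonifacio25} as follows.

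\begin{corollary}
Every multidimensional sequential rule is \emph{fully Pareto-undominated strategy-proof}.
\end{corollary}

\section{The multidimensional uniform rule}\label{sec:unif}

\property{Multidimensional uniform rule, $\boldsymbol{u}$}{For each $R\in\mathcal{R}^n$, $i\in N$ and $\ell\in L$,
\[
u_i^\ell(R)\equiv\begin{cases}\min\{p^\ell(R_i),\lambda^\ell\}&\text{if }\sum_{h\in N}p^\ell(R_h)\ge\Omega^\ell,\\
\max\{p^\ell(R_i),\lambda^\ell\}&\text{otherwise,}\end{cases}
\]
where $\lambda^\ell$ is chosen so that $\sum_{h\in N}u_h^\ell(R)=\Omega^\ell$.}

It is well known that $u$ belongs to $\Phi^\star$ and satisfies \emph{same-sidedness}, \emph{equal treatment} and \emph{non-bossiness} \citep{Amoros02,Morimoto13}. Our second theorem compares $u$ with rules that need not meet any efficiency requirement.

\begin{theorem}\label{thm:dom}
Let $\varphi$ be a \emph{strategy-proof} and \emph{own-peak-only} rule that satisfies \emph{equal treatment}. Assume that $\varphi$ is \emph{non-bossy} or that $n\le3$. Then, for each $R\in\mathcal{R}^n$ and each $i\in N$,
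\[
u_i(R)\text{ is between }p(R_i)\text{ and }\varphi_i(R).
\]
In particular, $u\succcurlyeq\varphi$. If $\varphi$ is \emph{non-bossy}, it is also \emph{envy-free}.
\end{theorem}
\begin{proof} See Appendix \ref{app:dom}. \end{proof}

A familiar way to derive \emph{envy-freeness} from \emph{equal treatment} is to give the envious and the envied agent a common preference without changing the allocation \citep[see][]{Fleurbaey97}. With one commodity this works here too. With several, the two agents may receive different peak amounts of another commodity, and then no common preference preserves their bundles. Our proof lets the allocation change. It holds fixed only the envied agent's amount of one commodity, and shows that envy would allow us to raise a bounded quantity by a fixed amount infinitely often.

We can now state the main result.

\begin{theorem}\label{thm:char}
Let $\varphi$ be a \emph{strategy-proof} and \emph{own-peak-only} rule that satisfies \emph{equal treatment}. Assume that $\varphi$ is \emph{non-bossy} or that $n\le3$. The following are equivalent:
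\begin{enumerate}[(i)]
\item $\varphi$ is \emph{Pareto-undominated strategy-proof};
\item $\varphi$ is \emph{fully Pareto-undominated strategy-proof};
\item $\varphi=u$.
\end{enumerate}
Thus, for all $n$ and $l$, \emph{Pareto-undominated strategy-proofness}, \emph{equal treatment} and \emph{non-bossiness} characterize the multidimensional uniform rule.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:undom}, (iii) implies (ii), and (ii) implies (i) by definition. Assume (i). By Theorem \ref{thm:dom}, $u\succcurlyeq\varphi$, and hence $\varphi\succcurlyeq u$. If $u_i(R)\ne\varphi_i(R)$ for some $R$ and $i$, the betweenness in Theorem \ref{thm:dom} gives $u_i(R)\ P_i\ \varphi_i(R)$, a contradiction. So $\varphi=u$.
\end{proof}

\begin{remark}\em (A comparison with Theorem 3 in \citealp{Bonifacio25}) That theorem is the equivalence of (i) and (iii) under \emph{multidimensional replacement monotonicity}. The question of weakening this property is raised in Remark 8 of the same paper. The proof there first derives \emph{unanimity} (Lemma 12), by altering a rule so that it awards the peaks at one feasible profile of peaks. Such an alteration need not preserve \emph{strategy-proofness}: if it is applied to equal division, an agent whose peak is close to the designated one can gain by reporting the designated one. Our proof does not use that lemma.
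\end{remark}

The next example shows that, among the rules in $\Phi^\star$ that satisfy \emph{equal treatment}, \emph{non-bossiness} is strictly weaker than \emph{multidimensional replacement monotonicity}. It allows the division of one commodity to depend on the peaks for another.

\begin{example}\label{ex:trigger}\em
Let $n\ge4$ and $l\ge2$. Call two distinct agents $h,k$ a \emph{blocking pair} at $R$ if
\[
p^1(R_h)=p^1(R_k)=e^1\quad\text{and}\quad p^2(R_h)>e^2>p^2(R_k).
\]
Let $\varphi$ coincide with $u$, except that commodity 1 is divided equally when there is a blocking pair. A member of a blocking pair receives $e^1$ under $u$ too. Hence $\varphi_i^1(R)=e^1$ if $N\setminus\{i\}$ contains a blocking pair, and $\varphi^1_i(R)=u_i^1(R)$ otherwise. By Lemma \ref{lem:box}, $\varphi\in\Phi^\star$. \emph{Equal treatment} is clear.

To check \emph{non-bossiness}, note the following about $u$. If there are peaks strictly on both sides of $e^\ell$, then $u_h^\ell(R)-e^\ell$ has the sign of $p^\ell(R_h)-e^\ell$ for each $h$. Otherwise, everybody receives $e^\ell$. Now suppose that agent $i$ changes her report and keeps her bundle. Since the uniform rule is \emph{non-bossy} in each commodity, we need only consider commodity 1, in the case where just one of the two profiles has a blocking pair. Blocking pairs are determined by the division of commodity 2, which is unchanged, and by the set of agents whose first peak is $e^1$. So, at the profile with no blocking pair, the first peak of $i$ differs from $e^1$ although $u$ gives her $e^1$. Then $u$ gives $e^1$ to everybody, and the allocation is unchanged.

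Finally, let the peaks for commodity 1 be $(e^1,e^1,0,2e^1,e^1,\dots,e^1)$, and let agents 1 and 2 be the only blocking pair. If agent 1 moves her second peak to $e^2$, her amount of commodity 1 stays the same while that of agent 4 increases. So $\varphi$ is not \emph{multidimensional replacement monotonic}. \hfill$\Diamond$
\end{example}

For bossy rules, the bound $n\le3$ in Theorem \ref{thm:dom} cannot be improved.

\begin{example}\label{ex:bossy}\em
Let $n\ge4$ and $l\ge1$. Call agent $i$ a \emph{seller} if $p^1(R_i)<e^1$, with supply $e^1-p^1(R_i)$, and a \emph{buyer} if $p^1(R_i)>e^1$, with demand $p^1(R_i)-e^1$. A buyer is \emph{extreme} if $p^1(R_i)=\Omega^1$ and \emph{moderate} otherwise. Let $\varphi$ select equal division unless there are exactly one seller and exactly three buyers, not all of the same kind. In that case, let $\mu$ be the minimum of the three demands and half the supply. Starting from equal division, the seller gives $\mu$ units of commodity 1 to each of the two buyers who are of the same kind.

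This rule satisfies \emph{equal treatment}. It has the form \eqref{eq:med}, where the floor and ceiling of agent $i$ in commodity 1 are as follows.
\begin{enumerate}[(a)]
\item Suppose that the others include exactly one seller, with supply $s$, and exactly two buyers, of different kinds and with demands $d,d'$. Then the floor is $e^1$ and the ceiling is $e^1+\min\{s/2,d,d'\}$.
\item Suppose that the others include no seller and exactly three buyers, not all of the same kind and with least demand $d$. Then the floor is $\max\{0,e^1-2d\}$ and the ceiling is $e^1$.
\item In all other cases, both equal $e^1$.
\end{enumerate}
So $\varphi\in\Phi^\star$. Let the peaks for commodity 1 be $(0,\Omega^1,\Omega^1,2e^1,e^1,\dots,e^1)$, and let every peak for a commodity $\ell\ne1$ be $e^\ell$. Agent 2 receives $\frac32e^1$ under $\varphi$ and $\frac43e^1$ under $u$. Thus $u$ does not dominate $\varphi$. \hfill$\Diamond$
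\end{example}

\begin{remark}\em (Independence of axioms) Equal division belongs to $\Phi^\star$ and satisfies \emph{equal treatment} and \emph{non-bossiness}, but it is not \emph{Pareto-undominated strategy-proof}. The rule that serves the agents in a fixed order in each commodity, leaving the remainder to the last one, is \emph{non-bossy} and, by Theorem \ref{thm:undom}, \emph{fully Pareto-undominated strategy-proof}. It violates \emph{equal treatment}. The role of \emph{non-bossiness} is discussed next.
\end{remark}

\section{Final Comments}\label{sec:final}

We have shown that \emph{multidimensional replacement monotonicity} can always be weakened to \emph{non-bossiness} in the characterization, and that it can be dropped when $n\le3$. Whether it can be dropped when $n\ge4$ remains open. Example \ref{ex:bossy} does not decide this, because that rule can be improved within $\Phi^\star$ by allowing trade when there are exactly one buyer and one seller. It does show that a positive answer cannot come from proving that $u$ dominates every rule in $\Phi^\star$ that satisfies \emph{equal treatment}.

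Nor can \emph{unanimity} take the place of undominatedness once \emph{non-bossiness} is dropped. In Example \ref{ex:trigger}, replace the condition on the second peaks of a blocking pair by $p^2(R_h)=p^2(R_k)=\Omega^2$. For the same reasons as before, the resulting rule belongs to $\Phi^\star$, satisfies \emph{equal treatment} and differs from $u$. It is also \emph{unanimous}, since a blocking pair creates excess demand for commodity 2. Hence, for $n\ge4$ and $l\ge2$, \emph{non-bossiness} is indispensable in the characterization of $u$ by \emph{strategy-proofness}, \emph{unanimity}, \emph{equal treatment} and \emph{non-bossiness} in \cite{Morimoto13}.

\appendix

\section{Proofs}\label{app}

\subsection{Previous results}\label{app:prev}

We begin with the preferences used in the proofs. Part (i) below is a version of Lemma 1 in \cite{Amoros02}.

\begin{lemma}\label{lem:pref}
Let $\ell\in L$.
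\begin{enumerate}[(i)]
\item Let $p,y\in X$. If $c<\min\{p^\ell,y^\ell\}$, there is $R_0\in\mathcal{R}$ with peak $p$ such that $y\,P_0\,z$ for each $z\in X$ with $z^\ell\le c$. If $c>\max\{p^\ell,y^\ell\}$, the same holds with $z^\ell\ge c$.
\item For each $\eta>0$ there is $T\in\mathcal{R}$ with $p^\ell(T)=\Omega^\ell$ such that any two bundles indifferent under $T$ differ by at most $\eta$ in commodity $\ell$. The same holds with $p^\ell(T)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\in X$ and $\varepsilon>0$, let
\[
U(z)\equiv-\big(\max\{p^\ell-z^\ell,0\}\big)^2-\varepsilon\|z-p\|^2 .
\]
This function is continuous and strictly concave, and it represents a preference in $\mathcal{R}$ with peak $p$.

For (i), $z^\ell\le c$ implies $U(z)\le-(p^\ell-c)^2$. Since $\max\{p^\ell-y^\ell,0\}<p^\ell-c$, we have $U(y)>-(p^\ell-c)^2$ when $\varepsilon$ is small.

For (ii), take $p=\Omega$. If $U(y)=U(z)$, then
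\[
(y^\ell-z^\ell)^2\le\big|(\Omega^\ell-y^\ell)^2-(\Omega^\ell-z^\ell)^2\big|\le\varepsilon\|\Omega\|^2,
\]
which is at most $\eta^2$ when $\varepsilon$ is small.

For the second statement in each part, replace $p^\ell-z^\ell$ by $z^\ell-p^\ell$ in the definition of $U$, and take $p=0$ in (ii).
\end{proof}

In particular, if $x$ is not between $p$ and $y$, some preference with peak $p$ ranks $y$ strictly above $x$.

\medskip
\begin{proof}[Proof of Lemma \ref{lem:box}]
If \eqref{eq:med} holds, then $\varphi$ is \emph{own-peak-only}, and $\varphi_i(R)$ is between $p(R_i)$ and $\varphi_i(R_i',R_{-i})$ for each $R_i'$. So $\varphi$ is \emph{strategy-proof}.

Conversely, let $\varphi\in\Phi^\star$ and fix $i$ and $R_{-i}$. Let $O\equiv\{\varphi_i(R_i',R_{-i}):R_i'\in\mathcal{R}\}$, and let $a^\ell$ and $b^\ell$ be the infimum and the supremum of $\{y^\ell:y\in O\}$. Take $R_i\in\mathcal{R}$ and put $x\equiv\varphi_i(R)$. Then $x$ is between $p(R_i)$ and each $y\in O$. Otherwise, some preference with peak $p(R_i)$ would rank $y$ strictly above $x$ and would still be assigned $x$, against \emph{strategy-proofness}. Hence $x^\ell<p^\ell(R_i)$ implies $x^\ell=b^\ell$, and $x^\ell>p^\ell(R_i)$ implies $x^\ell=a^\ell$. Since $a^\ell\le x^\ell\le b^\ell$, \eqref{eq:med} follows.
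\end{proof}

\subsection{Proof of Lemma \ref{lem:oneside}}\label{app:oneside}

We replace preferences by a common one, an agent at a time, as in \cite{Ching94}; see also Lemma 4 in \cite{Chen26}. Since \emph{equal treatment} yields only indifference, we carry an error term.

Assume that $p^\ell(R_i)\ge e^\ell$ for each $i\in N$; the other case is symmetric. Let $\eta>0$ and take $T$ as in Lemma \ref{lem:pref}(ii), with $p^\ell(T)=\Omega^\ell$. For $S\subseteq N$, let $R^S$ be the profile at which each $i\in S$ reports $R_i$ and everybody else reports $T$. Put $C_0\equiv1$ and $C_s\equiv nC_{s-1}+1$. We show, by induction on $s=|S|$, that
\[
|\varphi_i^\ell(R^S)-e^\ell|\le C_s\eta\quad\text{for each }i\in N.
\]
By \emph{equal treatment}, the amounts of the agents outside $S$ are within $\eta$ of one another, and hence of their mean. If $S=\emptyset$, this mean is $e^\ell$ and the claim holds.

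Let $s\ge1$ and $i\in S$. The ceiling $b$ of agent $i$ at $R^S$ equals $\varphi_i^\ell(R^{S\setminus\{i\}})$, so $|b-e^\ell|\le C_{s-1}\eta$. By \eqref{eq:med}, $\min\{e^\ell,b\}\le\varphi_i^\ell(R^S)\le b$. Thus $|\varphi_i^\ell(R^S)-e^\ell|\le C_{s-1}\eta$. If $S\ne N$, feasibility implies that the mean amount outside $S$ is within $nC_{s-1}\eta$ of $e^\ell$. This completes the induction.

Taking $S=N$ and letting $\eta\to0$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:undom}}\label{app:undom}

Let $\varphi\in\Phi^\star$ be \emph{same-sided}, and let $\psi$ be a \emph{strategy-proof} rule such that $\psi\succcurlyeq\varphi$. For each $R\in\mathcal{R}^n$, define
\[
D^\ell(R)\equiv\sum_{h\in N}p^\ell(R_h)-\Omega^\ell,\qquad
\nu(R)\equiv\sum_{\ell:\,D^\ell(R)\neq0}\Big(1+\big|\{h\in N:p^\ell(R_h)>0\}\big|\Big).
\]
Suppose that $\psi\ne\varphi$. Among the profiles at which the two rules differ, choose $R$ that minimizes the integer $\nu$. Say that agent $i$ \emph{gains in} $\ell$ if
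\[
\varphi_i^\ell(R)<\min\{p^\ell(R_i),\psi_i^\ell(R)\}\quad\text{or}\quad\varphi_i^\ell(R)>\max\{p^\ell(R_i),\psi_i^\ell(R)\}.
\]
If $\psi_i(R)\ne\varphi_i(R)$, then $i$ gains in some commodity. Otherwise, $\varphi_i(R)$ would be between $p(R_i)$ and $\psi_i(R)$, so that $\varphi_i(R)\ P_i\ \psi_i(R)$. Moreover, by \emph{same-sidedness},
\begin{equation}\label{eq:gain}
i\text{ gains in }\ell\ \Longrightarrow\ D^\ell(R)\big(\psi_i^\ell(R)-\varphi_i^\ell(R)\big)>0.
\end{equation}

\step{Step 1: Choice of an agent and two commodities.} Some agent gains in some commodity $\ell$. By \eqref{eq:gain} and feasibility, $D^\ell(R)\ne0$ and there is $j\in N$ such that $D^\ell(R)(\psi_j^\ell(R)-\varphi_j^\ell(R))<0$. As $\psi_j(R)\ne\varphi_j(R)$, agent $j$ gains in some commodity $\ell'$, and $\ell'\ne\ell$ by \eqref{eq:gain}. Also,
\begin{equation}\label{eq:positive}
D^\ell(R)>0\ \Longrightarrow\ p^\ell(R_j)\ge\varphi_j^\ell(R)>\psi_j^\ell(R)\ge0.
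\end{equation}

\step{Step 2: A new profile at which the rules differ.} Let $p'\in X$ be obtained from $p(R_j)$ by replacing its $\ell$-th coordinate with
\[
\max\Big\{0,\ \Omega^\ell-\sum_{h\ne j}p^\ell(R_h)\Big\}.
\]
Agent $j$ gains in $\ell'$, and $p'$ agrees with $p(R_j)$ in that commodity. By Lemma \ref{lem:pref}(i), there is $R_j'\in\mathcal{R}$ with peak $p'$ such that $\psi_j(R)\ P_j'\ z$ whenever $z^{\ell'}=\varphi_j^{\ell'}(R)$. Let $R'\equiv(R_j',R_{-j})$. By \eqref{eq:med}, $\varphi_j^{\ell'}(R')=\varphi_j^{\ell'}(R)$. Since $\psi$ is \emph{strategy-proof},
\[
\psi_j(R')\ R_j'\ \psi_j(R)\ P_j'\ \varphi_j(R').
\]
Hence $\psi(R')\ne\varphi(R')$.

\step{Step 3: The contradiction.} Only the contribution of commodity $\ell$ to $\nu$ can differ between $R$ and $R'$. If $\sum_{h\ne j}p^\ell(R_h)\le\Omega^\ell$, then $D^\ell(R')=0$ and this contribution disappears. Otherwise $D^\ell(R)>0$, and by \eqref{eq:positive} the $\ell$-th peak of agent $j$ has gone from positive to zero. In both cases $\nu(R')<\nu(R)$, which contradicts the choice of $R$. Therefore $\psi=\varphi$. \hfill$\square$

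\subsection{Proof of Theorem \ref{thm:dom}}\label{app:dom}

Throughout this subsection, $\varphi\in\Phi^\star$ satisfies \emph{equal treatment} and a commodity $\ell$ is fixed. \emph{All peaks, amounts, floors and ceilings of commodity $\ell$ are measured from $e^\ell$.} They lie in the interval $J\equiv[-e^\ell,\Omega^\ell-e^\ell]$, and the amounts add up to zero. Each statement below has a \emph{mirror} version, obtained by changing all signs and interchanging floors and ceilings. Its proof is the same, with $-J$ in place of $J$.

Write $q_i$, $f_i$, $a_i$ and $b_i$ for the peak, amount, floor and ceiling of agent $i$ in commodity $\ell$. Our aim is to show that, at each profile,
\begin{equation}\label{eq:aim}
\sum_{h\in N}\min\{q_h,f_j\}\le0\quad\text{for each }j\in N.
\end{equation}

Assume first that $\varphi$ is \emph{non-bossy}; this assumption is maintained in Lemmata \ref{lem:ceiling}--\ref{lem:max}. Changing one preference at a time shows that $\varphi$ is \emph{peaks-only}. Write the peak of agent $i$ as $(q_i,m_i)$, where her \emph{label} $m_i$ lists her peaks for the other commodities (and is empty if $l=1$). Then $f=(f_i)_{i\in N}$ is a function of $(q,m)$ with the following properties.
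\begin{itemize}
\item[(F1)] $f_i(q,m)=\med\{a_i(q,m),q_i,b_i(q,m)\}$, where $a_i$ and $b_i$ do not depend on $(q_i,m_i)$.
\item[(F2)] If a change of $q_i$ alone leaves $f_i$ unchanged, then it leaves $f$ unchanged.
\item[(F3)] If $(q_i,m_i)=(q_j,m_j)$, then $f_i(q,m)=f_j(q,m)$.
\end{itemize}
Property (F1) is Lemma \ref{lem:box}. By the same lemma, a change of $q_i$ does not affect what $i$ receives of the other commodities, so (F2) follows from \emph{non-bossiness}. For (F3), suppose that two agents with the same peak receive different bundles. One of these bundles is not between the peak and the other, so by Lemma \ref{lem:pref}(i) some preference with that peak ranks them strictly. Giving this preference to both agents leaves the allocation unchanged and violates \emph{equal treatment}.

\begin{lemma}\label{lem:ceiling}
Let $h\ne k$ and suppose that $w\equiv b_k(q,m)<q_h$. If $q_h$ is replaced by any $q_h'\in J$ with $q_h'\ge w$, the ceiling of agent $k$ remains $w$.
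\end{lemma}
\begin{proof}
Let agent $k$ report $(q_h,m_h)$. By (F1) she receives $w$, and by (F3) so does $h$. As $w<q_h$, the ceiling of $h$ at this profile is $w$. Therefore $h$ still receives $w$ after moving to $q_h'$, and by (F2) so does $k$. Agent $k$ is still reporting a peak above $w$, so $w$ is her ceiling.
\end{proof}

\begin{lemma}\label{lem:zero}
For each $k\in N$ and each $(q,m)$, we have $a_k(q,m)\le0\le b_k(q,m)$.
\end{lemma}
\begin{proof}
Suppose that $w\equiv b_k(q,m)<0$. One at a time, lower to $w$ each $q_h>w$ with $h\neq k$, and then set $q_k=0$. By Lemma \ref{lem:ceiling}, the ceiling of $k$ is still $w$. But no peak is now positive, so $k$ receives $0>w$ by Lemma \ref{lem:oneside}. This is impossible. The inequality for floors is the mirror statement.
\end{proof}

The next lemma is the core of the proof. It says that an agent who receives less than her peak receives at least as much as anybody else.

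\begin{lemma}\label{lem:max}
If $f_i(q,m)<q_i$, then $f_j(q,m)\le f_i(q,m)$ for each $j\in N$.
\end{lemma}
\begin{proof}
Suppose that this fails for agents $i$ and $j$ at $(q^0,m)$. Put
\[
c\equiv f_j(q^0,m),\qquad\delta\equiv c-f_i(q^0,m)>0.
\]
By (F1) and (F2), we may assume that $q_j^0=c$. From now on, $j$, $m$, $c$ and $\delta$ are fixed.

For $r\in N$, let $m^r$ be obtained from $m$ by replacing the label of agent $j$ with $m_r$, and let $f^r(q)\equiv f(q,m^r)$. Thus $m^j=m$. By (F1), $f_j^r(q)$ does not depend on $r$. Call $q\in J^n$ \emph{admissible} if $q_j=f_j^r(q)=c$.

A \emph{shortage} of agent $h$ at $q$ is a pair $(h,r)\in N\times N$ such that $f_h^r(q)<q_h$ or, equivalently, $b_h(q,m^r)<q_h$. Its \emph{level} is $f_h^r(q)=b_h(q,m^r)$. Levels are non-negative by Lemma \ref{lem:zero}, and agent $j$ has no shortage at an admissible vector. If $q$ and $q'$ differ only in coordinate $h$, then:
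\begin{itemize}
\item[(S1)] If $q$ is admissible, $(h,r)$ is a shortage of level $w$ at $q$, and $q_h'\ge w$, then $f^r(q')=f^r(q)$ and $q'$ is admissible.
\item[(S2)] If $g\ne h$, $(g,r)$ is a shortage of level $w$ at $q$, $q_h>w$ and $q_h'\ge w$, then $(g,r)$ is a shortage of level $w$ at $q'$.
\item[(S3)] If $w<\min\{q_h,q_h'\}$, then $q$ and $q'$ have the same shortages of level $w$.
\end{itemize}
Indeed, (S1) follows from (F1) and (F2), and (S2) is Lemma \ref{lem:ceiling}. Statement (S3) follows from (S2), applied in both directions, and from the fact that the ceiling of $h$ does not depend on $q_h$.

Let $\mathcal{Q}$ be the set of admissible vectors that have a shortage of level at most $c-\delta$. It contains $q^0$. Define
\[
\sigma(q)\equiv\sum_{h\in N}\min\{q_h,0\}\le0.
\]
We show that for each $q\in\mathcal{Q}$ there is $\widehat q\in\mathcal{Q}$ such that $\sigma(\widehat q)\ge\sigma(q)+\delta$. Iterating this contradicts $\sigma\le0$ and proves the lemma. So let $q\in\mathcal{Q}$.

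\step{Step 1: Move the peak of an agent with a lowest shortage to $\boldsymbol{c}$.} Choose a shortage $(k,r)$ at $q$ of minimal level $v$. Then $k\ne j$ and $0\le v\le c-\delta$. Replace $q_k$ by $c$. By (S1), the new vector is admissible and $(k,r)$ is still a shortage of level $v$. By (S3), no shortage has level below $v$.

\step{Step 2: Remove the shortages of all other agents.} As long as some agent other than $k$ has a shortage, choose among the shortages of these agents one of minimal level. If it belongs to agent $h$ and has level $w$, lower the peak of $h$ to $w$.

Each such operation preserves the three conclusions of Step 1. Indeed, $w\ge v$, so the vector remains admissible by (S1), the pair $(k,r)$ remains a shortage of level $v$ by (S2), and no shortage of level below $v$ appears by (S3).

By (S3) again, after the operation no agent other than $k$ has a shortage of level below $w$. The successive levels $w$ are therefore non-decreasing. An agent whose peak has been lowered to $w$ is never chosen again, because a shortage of hers would have level below $w$. Hence the procedure stops, at an admissible vector $q^\star$ at which only $k$ has shortages. Every peak changed in Steps 1 and 2 was non-negative before and after the change, so $\sigma(q^\star)=\sigma(q)$.

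\step{Step 3: There is no excess demand at $\boldsymbol{q^\star}$.} At $(q^\star,m^k)$, agents $j$ and $k$ both report $(c,m_k)$. By (F3) and admissibility, $f_k^k(q^\star)=c=q_k^\star$. No other agent has a shortage, so $f_h^k(q^\star)\ge q_h^\star$ for each $h\in N$. By feasibility,
\begin{equation}\label{eq:noexcess}
\sum_{h\in N}q_h^\star\le0.
\end{equation}

\step{Step 4: Construction of $\boldsymbol{\widehat q}$.} Let $y\equiv f^r(q^\star)$. Then $y_k=v$, $y_j=c$, and $y_h\ge q_h^\star$ for each $h\ne k$. By feasibility and \eqref{eq:noexcess},
\begin{equation}\label{eq:increase}
\sum_{h\ne k}(y_h-q_h^\star)=c-v-\sum_{h\in N}q_h^\star\ge\delta.
\end{equation}
One at a time, replace $q_h^\star$ by $y_h$ for each $h\ne k$, and call the resulting vector $\widehat q$. By (F1) and (F2), the value of $f^r$ remains $y$ throughout. So $\widehat q$ is admissible and $(k,r)$ is a shortage of level $v$ at $\widehat q$. Hence $\widehat q\in\mathcal{Q}$.

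If $y_h>q_h^\star$, then $y_h$ is the floor of $h$ at $(q^\star,m^r)$, so $y_h\le0$ by Lemma \ref{lem:zero}. Thus $\sigma(\widehat q)-\sigma(q^\star)$ equals the left-hand side of \eqref{eq:increase}, and $\sigma(\widehat q)\ge\sigma(q)+\delta$, as required.
\end{proof}

We now drop \emph{non-bossiness} and consider three agents. The rule need no longer be \emph{peaks-only}.

\begin{lemma}\label{lem:three}
If $n=3$, then \eqref{eq:aim} holds at each profile.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:oneside}, applied when an agent reports the largest possible peak,
\begin{equation}\label{eq:ceilzero}
\text{an agent's ceiling is $0$ whenever the other two peaks are non-negative.}
\end{equation}
Suppose that \eqref{eq:aim} fails for agent $j$ at a profile $R$ with peaks $q$. Let $b$ be the ceiling of $j$ at $R$. As $b\ge f_j$, there is $\delta>0$ such that
\[
b+\sum_{h\ne j}\min\{q_h,b\}\ge2\delta.
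\]
Let $\eta\equiv\delta/5$ and take $T$ as in Lemma \ref{lem:pref}(ii), with the largest possible peak in commodity $\ell$. An agent who reports $T$ receives her ceiling. So, when $j$ alone switches to $T$, she receives $b$. By feasibility one of the other agents, say $k$, then receives an amount
\begin{equation}\label{eq:c}
c\le\min\{q_k,b\}-\delta.
\end{equation}
Call the third agent $i$, and list reports in the order $(i,j,k)$.

\step{Step 1: The floors of agent $\boldsymbol{i}$.} For $Q\in\mathcal{R}$, let $y(Q)$ and $\kappa(Q)$ be the amounts of agents $i$ and $k$ at $(Q,T,T)$. Thus $\kappa(Q)$ is the ceiling of $k$ when $i$ and $j$ report $Q$ and $T$. In particular, $\kappa(R_i)=c$, because $c<q_k$. By \emph{equal treatment} and feasibility,
\begin{equation}\label{eq:half}
|2\kappa(Q)+y(Q)|\le\eta.
\end{equation}
By \eqref{eq:ceilzero}, $y(R_i)\le0$, so $2c\ge-\eta$. Hence $q_k\ge c+\delta>0$ and
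\[
s\equiv2c+\delta/2>0.
\]
At $(R_i,T,R_k)$, agent $i$ receives $-(b+c)$, which is less than $-s$ by \eqref{eq:c}. Her ceiling there is $0$ by \eqref{eq:ceilzero}. So both her peak $q_i$ and her floor against $(T,R_k)$ are less than $-s$. On the other hand, \eqref{eq:half} gives $y(R_i)\ge-2c-\eta>-s>q_i$. Therefore $y(R_i)$ is her floor against $(T,T)$.

\step{Step 2: A new report for agent $\boldsymbol{i}$.} Let $Q\in\mathcal{R}$ have peak $-s$ in commodity $\ell$ and peak equal to the equal share in every other commodity. Note that $-s\in J$, as $q_i<-s<0$. By Step 1, $y(Q)=y(R_i)$. Writing $c'\equiv\kappa(Q)$, we obtain $|c'-c|\le\eta$ from \eqref{eq:half}. Since $\eta=\delta/5$,
\begin{equation}\label{eq:order}
c'<s-c'<c+\delta\le q_k.
\end{equation}
At $(Q,T,R_k)$, agent $i$ receives $-s$ by Step 1, and agent $k$ receives her ceiling $c'$. So agent $j$ receives $s-c'$. This is her ceiling when $i$ and $k$ report $Q$ and $R_k$.

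\step{Step 3: The contradiction.} Consider the profile $(Q,R_k,R_k)$. By \eqref{eq:order}, agent $j$ receives $s-c'$. By \eqref{eq:ceilzero} and \eqref{eq:med}, agent $i$ receives at least $-s$. Hence agent $k$ receives at most $c'$. In every other commodity, one peak is the equal share and the other two coincide, so Lemma \ref{lem:oneside} gives equal division. By \eqref{eq:order}, $R_k$ ranks the bundle of $j$ strictly above the bundle of $k$. This violates \emph{equal treatment}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Fix a profile and a commodity. If $\varphi$ is \emph{non-bossy}, as it always is when $n=2$, Lemma \ref{lem:max} gives $\min\{q_h,f_j\}\le f_h$ for all $h,j\in N$. Summing over $h$ yields \eqref{eq:aim}. If $n=3$, then \eqref{eq:aim} holds by Lemma \ref{lem:three}.

Suppose that $\sum_hq_h\ge0$. The uniform amounts are then $\min\{q_h,\lambda\}$, where $\sum_h\min\{q_h,\lambda\}=0$. Let $j\in N$. If $q_j\le\lambda$, her uniform amount is her peak. If $q_j>\lambda$, then $f_j\le\lambda$, because otherwise
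\[
\sum_{h\in N}\min\{q_h,f_j\}>\sum_{h\in N}\min\{q_h,\lambda\}=0,
\]
against \eqref{eq:aim}. In both cases the uniform amount of $j$ lies between $q_j$ and $f_j$. If $\sum_hq_h<0$, the mirror argument applies. As the commodity was arbitrary, $u_j(R)$ is between $p(R_j)$ and $\varphi_j(R)$, and so $u\succcurlyeq\varphi$.

Finally, let $\varphi$ be \emph{non-bossy} and let $i,j\in N$. By Lemma \ref{lem:max} and its mirror version, $f_i$ lies between $q_i$ and $f_j$ in each commodity. Hence $\varphi_i(R)$ is between $p(R_i)$ and $\varphi_j(R)$, and $\varphi$ is \emph{envy-free}.
\end{proof}

\end{document}
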